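# THE PRICE OF MISSPECIFICATION IN LEARNING DISCRETE DYNAMICAL SYSTEMS UNDER HIGH CLASSIFICATION NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A threshold dynamical system on $n$ vertices can be learned from $O(n\log n)$ transitions, even if each state in each observed successor is flipped with constant probability. This guarantee presumes that a threshold system generates every transition. We ask what survives when the best threshold system mispredicts a fraction $\mathrm{opt}$ of them. Without noise, error $\mathrm{opt}+\epsilon$ is attainable. With noise of known rate, we show that the best constant $K$ for which polynomially many samples give error $K\cdot\mathrm{opt}+\epsilon$ is **exactly 2** for deterministic predictions and **exactly 3/2** for randomized predictions. This holds on every graph with an edge. At these constants $O(n\log n)$ samples suffice. Lowering either constant by a small $\gamma$ takes $\exp(\Theta((\gamma^2n)^{1/3}))$ samples, up to polynomial factors. The deterministic constant remains 2 when the rates are unknown. The optimal learners take exponential time. In polynomial time we obtain factor $O(\sqrt n)$, where the existing algorithms lose $\Omega(n)$.

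## 1 INTRODUCTION

**Background and Motivation.** In a threshold dynamical system, a vertex of a network is active at the next step if enough of its neighbors are active now. Anonymous (n.d.) showed that the thresholds can be learned when every entry of every observed successor is independently flipped. Their algorithms V-ERM, VisScore and VisRange predict *entire* successors correctly, although the training set typically contains no correct successor.

That analysis assumes the model is exact. A real network also has occasional transitions that no threshold rule explains, such as those caused by an outside event. These can be very damaging: a fraction $4/n$ of them can make all three algorithms wrong almost always (Section 4.2).

**Problem description.** We keep the graph, the noise process and the loss of Anonymous (n.d.), but let the true transitions follow an arbitrary distribution. If the best threshold system has error $\mathrm{opt}$, the learner should achieve error $K\cdot\mathrm{opt}+\epsilon$ with the *factor* $K$ as small as possible.

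**Challenges.** Neither noise nor misspecification is a statistical obstacle alone. Together they deprive the learner of its objective. One mispredicted vertex makes a prediction wrong, but it is hidden among $\Theta(n)$ random flips. Polynomially many samples cannot even tell whether a *given* system has error at most $0.01$ or error $1$ (Lemma A.1). Two questions follow. *Is any constant factor achievable? If so, which constant is best?*

**Our contributions.** The table gives the answers for fixed noise rates, accuracy and confidence.

| Output of the learner | Noise rates | Factor achieved | Samples | Lower bound on the factor |
|---|---|---|---|---|
| Threshold system | known | $2$ | $O(n\log n)$ | $2$ |
| Randomized predictor | known | $3/2$ | $O(n\log n)$ | $3/2$ |
| Deterministic predictor | unknown | $2$ | $O(n^2\log n)$ | $2$ |
| Threshold system | unknown | $2+O(\mathrm{opt})$ | $O(n\log n)$ | $2$ |

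- **Exact constants.** The lower bounds apply to all learners with $\exp(o(n^{1/3}))$ samples and use no complexity assumption.
- **The cost of doing better.** With known rates, improving either constant by $\gamma$ has sample complexity $\exp(\Theta((\gamma^2n)^{1/3}))$, up to polynomial factors.
- **Polynomial time.** A trimmed version of V-ERM achieves factor $O(\sqrt n)$. We do not know whether a constant factor is possible in polynomial time.

**Related work.** Adiga et al. (2019) and Qiu et al. (2024) study PAC learning of these systems without noise. Xie & Huang (2021) give guarantees for noisy label vectors under the Hamming loss. Converting such a guarantee to our loss can cost a factor $n$. Dembczyński et al. (2012) observe that coordinate-wise majority finds any label vector of conditional probability above $1/2$. This gives factor 2 if the conditional marginals are known at every input, but there are $2^n$ inputs.

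The closest technical work is on *population recovery*. De et al. (2017) and Polyanskiy et al. (2017) show that estimating the probability of one string under bit-flip noise takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$ samples. Their estimators yield factor 1 at that cost, which is the best constant-factor guarantee we know how to derive from earlier work. Their lower bounds concern estimation, and our results show that approximate learning is exponentially easier. Batman et al. (2013) list the likely strings of one distribution from noisy samples.

Sharp approximation constants also occur in density estimation (Yatracos, 1985; Bousquet et al., 2019). Randomized predictions are known to help against adversarial noise (Cesa-Bianchi et al., 1999; Blanc, 2026). In those works the constants arise without coordinate noise, whereas here they would all be 1 without it. Borrowed techniques are credited where they are used.

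## 2 PRELIMINARIES

### 2.1 DISCRETE DYNAMICAL SYSTEMS

Fix a known graph on an ordered set $\mathcal V$ of $n$ vertices, with maximum degree $\Delta$. A *configuration* is an element of $Y=\{0,1\}^{\mathcal V}$. A *threshold system* $h$ assigns each vertex a threshold $\tau_v\in\{0,\dots,\deg_v+1\}$. It sets $h(x)_v=1$ exactly when at least $\tau_v$ neighbors of $v$ have state 1 in $x$.

Let $\mathcal H$ be the class of these systems. For a confidence parameter $\delta$, put
$$\Lambda=\ln(|\mathcal H|/\delta)\le n\ln(\Delta+2)+\ln(1/\delta).$$
We write $|y\oplus z|$ for Hamming distance. The *first difference* of two distinct configurations is the first vertex at which they differ.

### 2.2 LEARNING UNDER NOISE AND MISSPECIFICATION

A transition $(x,y)$ is drawn from an arbitrary distribution $\mathcal D$ on $Y\times Y$. The learner receives $q$ independent pairs $(x,\hat y)$, where $\hat y$ results from flipping each $y_v$ independently with probability $\eta_v\in[0,\bar\eta]$. The bound $\bar\eta<1/2$ is always known. The rates $\eta_v$ may be known or unknown. Put
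$$\rho_v=1-2\eta_v,\qquad \bar\rho=1-2\bar\eta,\qquad \sigma_v^2=\frac{\eta_v(1-\eta_v)}{\rho_v^2},\qquad N=\sum_v\sigma_v^2 .$$
For a fixed common rate, $N=\Theta(n)$.

A *deterministic predictor* is any map $f:Y\to Y$, and its error is $\mathrm{err}(f)=\Pr_{\mathcal D}[f(x)\ne y]$. A *randomized predictor* draws its prediction from a distribution that depends on $x$, and its error is also averaged over this draw.

Fix $h^*\in\mathcal H$ of least error $\mathrm{opt}$. For deterministic $f$, define
$$A(f)=\Pr[y=h^*(x)\ne f(x)],\qquad\text{so that}\qquad \mathrm{err}(f)\le A(f)+\mathrm{opt}.\tag{1}$$

**Estimable functions.** When the rates are known we use unbiased correction, as in Natarajan et al. (2013). Write $g:Y\to\mathbb R$ as a multilinear polynomial and replace each $y_v$ by $(\hat y_v-\eta_v)/\rho_v$. The resulting function $\tilde g$ satisfies $\mathbb E[\tilde g(\hat y)\mid y]=g(y)$. The cost of estimating $g$ is measured by the norm
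$$\|g\|=\max_y\ \mathbb E[\tilde g(\hat y)^2\mid y]^{1/2}.$$
For $z\in Y$ and $U\subseteq\mathcal V$, let $I_{z,U}(y)$ indicate that $y$ and $z$ agree on $U$. Since $1+\sigma_v^2\le\rho_v^{-2}$, we have $\|I_{z,U}\|\le\bar\rho^{-|U|}$.

## 3 COMPARING SYSTEMS AT ONE VERTEX

Suppose two systems predict different successors and one of them is right. Then the true state at their first difference identifies the right one. So two systems can be compared through a single noisy bit per sample, even though neither can be evaluated. **All proofs are in the Appendix.**

### 3.1 A minimum-distance learner

**The algorithm Duel.** The algorithm takes a penalty $\xi>0$ and estimates $r_v$ of $\rho_v$. Let $s_v(h)=+1$ if $\hat y_v=h(x)_v$, and $s_v(h)=-1$ otherwise. For $h,h'\in\mathcal H$ define
$$X_{h,h'}(x,\hat y)=\begin{cases}0&\text{if }h(x)=h'(x),\\[2pt] \dfrac12-\dfrac{s_v(h)}{2r_v}-\xi&\text{if their first difference is }v.\end{cases}$$
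Output the $h$ that minimizes $\max_{h'}\hat{\mathbb E}X_{h,h'}$, where $\hat{\mathbb E}$ is the sample mean. This min–max rule follows Yatracos (1985).

With known rates, take $r_v=\rho_v$. Otherwise take $r_v=\max_h\hat{\mathbb E}s_v(h)-\xi\bar\rho$, computed on a separate half of the sample.

**Theorem 3.1.** *Let $0<\epsilon\le\xi\le1/20$. With $q=O(\Lambda/(\bar\rho^2\xi\epsilon))$ samples, Duel outputs $h\in\mathcal H$ such that, with probability at least $1-\delta$:*

*(a) $\mathrm{err}(h)\le(2+12\xi)\,\mathrm{opt}+\epsilon$ if the rates are known;*

*(b) $\mathrm{err}(h)\le(2+4\,\mathrm{opt}+16\xi)\,\mathrm{opt}+\epsilon$ if the rates are unknown and $\mathrm{opt}\le1/5$.*

**Remark 1.** Taking $\xi=\epsilon$ in (a) and rescaling gives error $2\,\mathrm{opt}+\epsilon$ from $O(\Lambda/(\bar\rho\epsilon)^2)$ samples. Taking $\xi=1/20$ in (b) gives a constant factor within the sample bound that Anonymous (n.d.) prove for $\mathrm{opt}=0$.

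### 3.2 Factor exactly 2 with unknown rates

**The algorithm Patch.** Given a predictor $f$, a system $h$ and a set $S\subseteq\mathcal V$, define the *patched* predictor $f^{h,S}$ as follows. If $f(x)\neq h(x)$ and their first difference lies in $S$, flip that one entry of $f(x)$. Otherwise keep $f(x)$.

Start from any $f$. In each round, use fresh samples to estimate how much each patch lowers $\mathbb E|f(x)\oplus\hat y|$. Apply a patch whose estimate is at least $3\bar\rho\epsilon/4$, and stop if there is none. This is a loop of the kind used for multicalibration (Hébert-Johnson et al., 2018).

**Theorem 3.2.** *With unknown rates and $q=O\big(n(\bar\rho\epsilon)^{-3}(\Lambda+\ln\frac1{\bar\rho\epsilon})\big)$ samples, Patch outputs a deterministic predictor with error at most $2\,\mathrm{opt}+\epsilon$, with probability at least $1-\delta$.*

### 3.3 Going below factor 2

To do better, a test must also notice when *both* systems are wrong. The next lemma prices a weak test of this kind.

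**Lemma 3.3.** *Let $\beta\in[0,1)$ and $b=\beta/(1-\beta)$. For all $z$ and $U$ there is a function $\psi_{z,U}:Y\to\mathbb R$ with*
$$\psi_{z,U}(z)=1,\qquad 0\le\psi_{z,U}(y)\le(1-\beta)I_{z,U}(y)\ \text{ for }y\ne z,\qquad \|\psi_{z,U}\|\le3\bar\rho^{-|U|}e^{4(b^2N)^{1/3}}.$$
*For $\beta=0$ we may take $\psi_{z,U}=I_{z,U}$.*

**Theorem 3.4.** *Let the rates be known, $\gamma\in(0,1)$ and $b=\gamma/(1-\gamma)$. With $q=O\big(\Lambda(\bar\rho\epsilon)^{-2}e^{8(b^2N)^{1/3}}\big)$ samples, one can find $h\in\mathcal H$ with error at most $(2-\gamma)\,\mathrm{opt}+\epsilon$, with probability at least $1-\delta$.*

## 4 LEARNING WITH RANDOMIZED PREDICTIONS

We first treat a single input $x$, whose successor has distribution $\mu$.

**Intuition of the proof.** Suppose the best system predicts $z$ and is right with probability $u$. If we predict $z$ with probability $a(z)$, our error is at most $1-a(z)u$. This is at most $\frac32(1-u)$ once
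$$a(z)\ge\frac32-\frac1{2u}.$$
So $z$ demands probability only if $u>1/3$. We cannot estimate $u$, but we can bound it from above by a marginal on two vertices. Any three configurations are separated by two vertices, so at most two of these bounds exceed $1/3$. The two bounds sum to at most 1, and then so do the two demands.

**Schemes.** A *$(K,B)$-scheme* consists of a distribution $a$ on $Y$ and functions $g_z$, one for each $z\in Y$, such that $\|g_z\|\le B$ and
$$g_z(y)\ \ge\ 1-a(y)-K\cdot\mathbb 1[y\ne z]\qquad\text{for all }y,z.\tag{2}$$
Thus $g_z$ is an estimable upper bound on our loss minus $K$ times the loss of $z$. The scheme is *safe for $\mu$* if $\mathbb E_\mu g_z\le0$ for every $z$.

**Lemma 4.1.** *Let $\gamma\in[0,1/20]$. Every distribution $\mu$ on $Y$ has a safe $(3/2-\gamma,B)$-scheme. Here $B=2\bar\rho^{-2}$ if $\gamma=0$, and $B=O(\gamma^{-1}\bar\rho^{-3})\,e^{O((\gamma^2N)^{1/3})}$ if $\gamma>0$.*

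### 4.1 From one configuration to all configurations

The learner does not know $\mu$ and may never see the same input twice. The next lemma removes both difficulties.

**Lemma 4.2.** *Suppose the rates are known and every distribution on $Y$ has a safe $(K,B)$-scheme. Then $O(B^2\Lambda/\epsilon^2)$ samples suffice to find a randomized predictor with error at most $K\cdot\mathrm{opt}+\epsilon$, with probability at least $1-\delta$.*

The learner keeps exponential weights on $\mathcal H$. At each input it picks a scheme whose weighted average test is nonpositive for *every* successor. This use of the minimax theorem comes from approachability (Blackwell, 1956). Choosing the prediction and the estimators jointly is also the idea of Lattimore & Szepesvári (2020). The two lemmas together give the following.

**Theorem 4.3.** *With known rates, $q=O(\Lambda/(\bar\rho^4\epsilon^2))$ samples suffice to find a randomized predictor with error at most $\frac32\,\mathrm{opt}+\epsilon$, with probability at least $1-\delta$. For $\gamma\in(0,1/20]$, factor $\frac32-\gamma$ is achievable with $q=O(\Lambda/(\bar\rho^6\gamma^2\epsilon^2))\,e^{O((\gamma^2N)^{1/3})}$ samples.*

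### 4.2 Algorithm scalability

The learners above enumerate $\mathcal H$. The algorithms of Anonymous (n.d.) are fast, but they are not robust. V-ERM, for instance, gives each vertex the threshold with the fewest disagreements at that vertex.

Take a perfect matching with edges $\{u_i,w_i\}$ for $i\le k=n/2$, and the following transitions.

- For each $i$, with probability $1/(k+2)$, only $u_i$ is active in $x$ and only $w_i$ is active in $y$.
- With probability $2/(k+2)$, exactly the vertices $u_1,\dots,u_k$ are active in $x$, and $y=\mathbf 0$.

Setting every threshold to 1 has error $2/(k+2)$. Yet at score 1 (one active neighbor), the majority label of each $w_i$ is 0. On large samples V-ERM, VisScore and VisRange therefore give every $w_i$ threshold 2. Their error is at least $k/(k+2)\ge(n/4)\,\mathrm{opt}$.

**The algorithm Trim.** The input includes a positive bound $\alpha\ge\mathrm{opt}$.

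1. Run V-ERM on half of the sample to get thresholds $\tau_v^0$.
2. Call $\tau$ a *candidate* for $v$ if it and $\tau_v^0$ give different outputs on at most a $4\alpha$ fraction of that half.
3. Call $v$ *undecided* at $x$ if two of its candidates give different outputs on $x$.
4. From the other half, discard the inputs with more than $\sqrt n$ undecided vertices. Run V-ERM on the rest, allowing only candidates.

The discarding step adapts an idea of Peleg (2007) for red–blue set cover.

**Theorem 4.4.** *Trim runs in polynomial time and does not need the rates. With $q=O(n\ln(n/\delta)/(\bar\rho\alpha)^2)$ samples, it outputs $h\in\mathcal H$ with $\mathrm{err}(h)\le13\sqrt n\,\alpha$, with probability at least $1-\delta$.*

### 4.3 Tightness of the approximation factors

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let the graph have an edge, let $\eta\in(0,1/2)$, and put $\sigma^2=\eta(1-\eta)/(1-2\eta)^2$. Let $\gamma,p\in(0,1]$ and $\epsilon\le p\gamma/8$. Assume $\sigma^4\le n-1$ and $\gamma^2\sigma^2n\ge C$.*

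*Suppose a learner achieves error $(K-\gamma)\,\mathrm{opt}+\epsilon$ with probability at least $2/3$ whenever $\mathrm{opt}\le p$. Then it needs*
$$q\ge\exp\big(c\,(\gamma^2\sigma^2n)^{1/3}\big)$$
*samples in each of the following cases:*

*(a) $K=2$, the predictor is deterministic, and all rates are known to equal $\eta$;*

*(b) $K=3/2$, the predictor may be randomized, and all rates are known to equal $\eta$;*

*(c) $K=1/(1-\eta)$, $p=1$, the predictor may be randomized, and the rates are unknown in $[0,\eta]$.*

**Remark 2.** Parts (a) and (b) match the exponents of Theorems 3.4 and 4.3 for $\gamma\le1/20$. Fix $\eta$ and let $\gamma=\gamma(n)\in[1/n,1/20]$. Then $\mathrm{poly}(n,1/\epsilon)$ samples improve either constant by $\gamma$ if and only if $\gamma=O(n^{-1/2}\log^{3/2}n)$. Since $p$ is arbitrary, the constants persist when the model is nearly correct.

**Remark 3.** By part (c) and Theorem 3.2, the best randomized factor with unknown rates lies between $\max\{3/2,\,1/(1-\bar\eta)\}$ and 2. Without knowledge of the rates, the benefit of randomization therefore vanishes as $\bar\eta\to1/2$.

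## 5 FUTURE WORK

The main open problem is whether a constant factor can be achieved in polynomial time. Two smaller gaps concern unknown rates. One is whether the term $4\,\mathrm{opt}^2$ in Theorem 3.1(b) can be removed when the output must be a threshold system. The other is the exact randomized constant as a function of $\bar\eta$.

## REFERENCES

A. Adiga, C. Kuhlman, M. Marathe, S. Ravi, and A. Vullikanti. PAC learnability of node functions in networked dynamical systems. *ICML*, 2019.

Anonymous. Learnability of discrete dynamical systems under high classification noise. Manuscript under double-blind review, n.d.

L. Batman, R. Impagliazzo, C. Murray, and R. Paturi. Finding heavy hitters from lossy or noisy data. *APPROX-RANDOM*, 2013.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1956.

G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

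J. A. Bondy. Induced subsets. *J. Combin. Theory Ser. B*, 12, 1972.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*, 2013.

N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir, and H. U. Simon. Sample-efficient strategies for learning in the presence of noise. *J. ACM*, 46, 1999.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88, 2012.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

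N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. *J. Discrete Algorithms*, 5, 2007.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

Z. Qiu, A. Adiga, M. Marathe, S. Ravi, D. Rosenkrantz, R. Stearns, and A. Vullikanti. Efficient PAC learnability of dynamical systems over multilayer networks. *ICML*, 2024.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

M.-K. Xie and S.-J. Huang. CCMN: A general framework for learning with class-conditional multi-label noise. arXiv:2105.07338, 2021.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

## A APPENDIX

### A.1 Proofs for Section 3

**Detailed proof of Theorem 3.1.** First suppose the $r_v$ are fixed and satisfy $1\le\rho_v/r_v\le1+2\omega$, where $\omega\le1/2$. Given $(x,y)$, the mean of $\frac12-s_v(h)/(2r_v)$ lies in $[-\omega,0]$ if $y_v=h(x)_v$, and in $[1,1+\omega]$ otherwise. Write $d(h,h')=\Pr[h(x)\ne h'(x)]$. Splitting on whether $y=h^*(x)$ gives
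$$\mathbb EX_{h^*,h'}\le(1+\omega)\,\mathrm{opt}-\xi d(h^*,h'),\qquad \mathbb EX_{h,h^*}\ge A(h)-\omega\,\mathrm{opt}-\xi d(h,h^*).$$

We have $|X_{h,h'}|\le2/\bar\rho$, so $\mathbb EX_{h,h'}^2\le4d(h,h')/\bar\rho^2$. Apply Bernstein's inequality, a union bound over pairs, and the AM–GM inequality. With probability at least $1-\delta/2$, all pairs satisfy
$$|\hat{\mathbb E}X_{h,h'}-\mathbb EX_{h,h'}|\le\xi d(h,h')+\zeta,\qquad \zeta=O\big(\Lambda/(\bar\rho^2\xi q)\big)\le\epsilon/4.$$

The objective value of $h^*$ is then at most $(1+\omega)\,\mathrm{opt}+\zeta$, and so is that of the output $h$. Hence
$$A(h)-\omega\,\mathrm{opt}-2\xi d(h,h^*)-\zeta\le(1+\omega)\,\mathrm{opt}+\zeta.$$
Since $d(h,h^*)\le A(h)+\mathrm{opt}$, this gives $(1-2\xi)A(h)\le(1+2\omega+2\xi)\,\mathrm{opt}+2\zeta$. Using $\xi\le1/4$, $\omega\le1/2$ and (1), we obtain
$$\mathrm{err}(h)\le(2+2\omega+12\xi)\,\mathrm{opt}+\epsilon.\tag{3}$$
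Part (a) is the case $\omega=0$.

For (b), note that $\mathbb Es_v(h)=\rho_v(1-2\Pr[h(x)_v\ne y_v])$. Its maximum over $h$ lies in $[\rho_v(1-2\,\mathrm{opt}),\rho_v]$. There are at most $\sum_v(\deg_v+2)\le|\mathcal H|$ distinct variables $s_v(h)$. By Hoeffding's inequality, $O(\Lambda/(\bar\rho\xi)^2)$ samples estimate all their means within $\xi\bar\rho$, with probability at least $1-\delta/2$. This is within budget because $\epsilon\le\xi$.

On that event $\rho_v(1-2\,\mathrm{opt}-2\xi)\le r_v\le\rho_v$. Since $\mathrm{opt}+\xi\le1/4$, inequality (3) applies with $\omega=2(\mathrm{opt}+\xi)$. ∎

**Detailed proof of Theorem 3.2.** Let $\Phi(f)=\mathbb E|f(x)\oplus\hat y|\in[0,n]$. Let $E_v$ be the event that $f(x)$ and $h^*(x)$ have first difference $v$, and put
$$\Gamma_v=\Pr[E_v,\ y_v=h^*(x)_v]-\Pr[E_v,\ y_v\ne h^*(x)_v].$$
Then
$$\Phi(f)-\Phi(f^{h^*,S})=\sum_{v\in S}\rho_v\Gamma_v,\qquad \sum_v\Gamma_v\ge A(f)-\mathrm{opt}\ge\mathrm{err}(f)-2\,\mathrm{opt}.$$
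If $\mathrm{err}(f)>2\,\mathrm{opt}+\epsilon$, the patch with $S=\{v:\Gamma_v>0\}$ therefore lowers $\Phi$ by more than $\bar\rho\epsilon$.

There are $2^n|\mathcal H|\le|\mathcal H|^2$ patches, and the gain of each is the mean of a variable in $[-1,1]$. Let $T=\lfloor2n/(\bar\rho\epsilon)\rfloor+1$, and use $O((\Lambda+\ln T)/(\bar\rho\epsilon)^2)$ fresh samples per round. With probability at least $1-\delta$, all estimates in the first $T$ rounds are accurate within $\bar\rho\epsilon/4$.

Each applied patch then lowers $\Phi$ by at least $\bar\rho\epsilon/2$, so Patch stops within $T$ rounds. When it stops, no patch gains more than $\bar\rho\epsilon$. Hence $\mathrm{err}(f)\le2\,\mathrm{opt}+\epsilon$. ∎

**Detailed proof of Lemma 3.3.** Put $D=1+\lfloor(b^2N)^{1/3}\rfloor$, $s=2b/D^2$ and $\lambda=1/(1+s)$. Let $T_D$ be the Chebyshev polynomial of degree $D$, and define
$$\phi(w)=\frac{1+T_D(\lambda^{w-1})}{1+T_D(1+s)},\qquad \psi_{z,U}(y)=I_{z,U}(y)\,\phi(|y\oplus z|).$$
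Clearly $\phi(0)=1$. For $w\ge1$ the numerator lies in $[0,2]$. The denominator is at least $2+D^2s=2/(1-\beta)$. This proves the pointwise claims.

The coefficients of $T_D$ have absolute sum at most $3^D$, and $T_D(1+s)\ge(1+s)^D$. Hence
$$\phi(w)=\sum_{j=0}^Dc_j\lambda^{jw},\qquad \sum_j|c_j|\le\frac{1+3^D(1+s)^D}{1+(1+s)^D}\le3^D.$$
With $e_v=\mathbb 1[y_v\ne z_v]$,
$$I_{z,U}(y)\,\lambda^{j|y\oplus z|}=\prod_{v\in U}(1-e_v)\prod_{v\notin U}\big(1-(1-\lambda^j)e_v\big).$$

Given $y$, the corrected variables $\tilde e_v$ are independent, with mean $e_v$ and variance $\sigma_v^2$. So $1-t\tilde e_v$ has second moment at most $1+t^2\sigma_v^2$ for $t\in[0,1]$. Since $1-\lambda^j\le Ds=2b/D$, the product has norm at most $\bar\rho^{-|U|}\exp(2b^2N/D^2)$. The triangle inequality gives
$$\|\psi_{z,U}\|\le3^D\bar\rho^{-|U|}e^{2b^2N/D^2}\le3\bar\rho^{-|U|}e^{4(b^2N)^{1/3}}.\qquad∎$$

**Detailed proof of Theorem 3.4.** Apply Lemma 3.3 with $\beta=\gamma$. For a pair $h,h'$, let $U(x)$ consist of the first difference of $h(x)$ and $h'(x)$, or be empty if they agree. Put
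$$L(h,h')=1-\mathbb E\,\psi_{h(x),U(x)}(y).$$
The corrected estimator of $\mathbb E\,\psi_{h(x),U(x)}(y)$ has second moment at most $9\bar\rho^{-2}e^{8(b^2N)^{1/3}}$. With the stated $q$, median-of-means therefore estimates every $L(h,h')$ within $\epsilon/2$, with probability at least $1-\delta$. Output the $h$ that minimizes the estimated $\max_{h'}L(h,h')$.

We have $L(h^*,h')\le\mathrm{opt}$ for every $h'$, so $L(h,h^*)\le\mathrm{opt}+\epsilon$. Let $A'=\Pr[y\ne h(x),\ y\ne h^*(x)]\le\mathrm{opt}$. The pointwise bounds on $\psi$ give $L(h,h^*)\ge A(h)+\gamma A'$. Therefore
$$\mathrm{err}(h)=A(h)+A'\le\mathrm{opt}+\epsilon+(1-\gamma)\,\mathrm{opt}.\qquad∎$$

### A.2 Proofs of the upper bounds in Section 4

**Detailed proof of Lemma 4.1.** Put $K=3/2-\gamma$ and $\kappa=K-1$. Condition (2) reads
$$g_z(y)\ge K\cdot\mathbb 1[y=z]-\kappa-a(y).\tag{4}$$
Apply Lemma 3.3 with $\beta=10\gamma$, so that $b\le20\gamma$. Let $R=2$ if $\gamma=0$, and $R=3$ otherwise. All expectations below are under $\mu$. Define
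$$u(z)=\min_{|U|\le R}\mathbb E\psi_{z,U}.$$
Let $\psi_z$ be a function attaining this minimum, and let $z_1$ maximize $u$.

Any $k$ distinct configurations have distinct restrictions to some set $U$ of at most $k-1$ vertices (Bondy, 1972). Indeed, one can keep adding a vertex that separates two configurations not yet separated. For $k\le R+1$ it follows that
$$\sum_{i=1}^ku(z_i)\le\sum_{i=1}^k\mathbb EI_{z_i,U}\le1.\tag{5}$$

*Case 1: $\gamma>0$, and some $U$ with $|U|\le R$ has $\mathbb E[I_{z_1,U}-\psi_{z_1,U}]\le2\gamma$.* Put
$$\ell=I_{z_1,U}-(I_{z_1,U}-\psi_{z_1,U})/\beta.$$
Then $\ell(y)\le\mathbb 1[y=z_1]$ for all $y$, and $\mathbb E\ell\ge u(z_1)-1/5$.

Let $a$ be the point mass at $z_1$. Take $g_{z_1}=0$, and $g_z=K\psi_z-\kappa-\ell$ for $z\ne z_1$. These satisfy (4). For $z\ne z_1$, inequality (5) gives $u(z)\le1/2$. Hence
$$\mathbb Eg_z\le Ku(z)-\kappa-u(z_1)+\tfrac15\le\kappa\,(u(z)-1)+\tfrac15\le\tfrac15-\tfrac\kappa2<0.$$

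*Case 2: otherwise.* Now $\mathbb EI_{z_1,U}\ge u(z_1)+2\gamma$ for every $U$ with $|U|\le R$.

Call $z$ *heavy* if $u(z)>\kappa/K$. Since $\kappa/K\ge1/(R+1)$, inequality (5) shows that the number $k$ of heavy configurations is at most $R$. If $k\ge1$ then $z_1$ is heavy, and (5) improves to
$$\sum_{z\text{ heavy}}u(z)\le1-2\gamma=2\kappa.$$
By the Cauchy–Schwarz inequality,
$$\sum_{z\text{ heavy}}\Big(K-\frac\kappa{u(z)}\Big)\le kK-\frac{k^2}2\le\frac{k(3-k)}2\le1.$$
So there is a distribution $a$ with $a(z)\ge K-\kappa/u(z)$ for every heavy $z$.

Take $g_z=(K-a(z))\psi_z-\kappa$. Condition (4) holds because $\psi_z(y)\ge\mathbb 1[y=z]$. Moreover $\mathbb Eg_z=(K-a(z))u(z)-\kappa\le0$, whether or not $z$ is heavy.

For $\gamma=0$, only Case 2 occurs and $\psi_z=I_{z,U}$ with $|U|\le2$. Thus $\|g_z\|\le2\bar\rho^{-2}$. For $\gamma>0$, the bound on $B$ follows from Lemma 3.3 and the triangle inequality. ∎

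**Detailed proof of Lemma 4.2.** The $(K,B)$-schemes form a compact convex set. Fix a distribution $\pi$ on $Y$. The payoff $\sum_{z,y}\pi(z)\mu(y)g_z(y)$ is bilinear in $\mu$ and the scheme, and for every $\mu$ some scheme makes it nonpositive. By the minimax theorem there is a scheme $\mathcal S(\pi)$ with
$$\sum_z\pi(z)g_z(y)\le0\qquad\text{for every }y.\tag{6}$$

*The learner.* Put $\theta=\epsilon/(4B^2)$ and $w_0(h)=1$ for all $h\in\mathcal H$. Let $[u]$ denote $u$ clipped to $[-1,1]$. In round $t=1,\dots,q$:

1. For each input $x$, let $\pi_{t,x}$ be the law of $h(x)$ when $h$ is drawn in proportion to $w_{t-1}$. Write $(a^{t,x},g^{t,x})=\mathcal S(\pi_{t,x})$.
2. Let $F_t$ be the randomized predictor $x\mapsto a^{t,x}$.
3. Read $(x_t,\hat y_t)$. Put $u_t(h)=\theta\,\tilde g^{\,t,x_t}_{h(x_t)}(\hat y_t)$ and $w_t(h)=w_{t-1}(h)\,e^{[u_t(h)]}$.

Output the uniform mixture of $F_1,\dots,F_q$.

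*Analysis.* For all real $u$ we have $e^{\pm[u]}\le1\pm u+u^2$. Let $W_t=\sum_hw_t(h)$. Condition on the past and on $(x_t,y_t)$. By (6), the conditional mean of $W_t$ is at most $(1+\theta^2B^2)W_{t-1}$. Hence $\mathbb EW_q\le|\mathcal H|e^{q\theta^2B^2}$.

Let $m_t=\mathrm{err}(F_t)-K\cdot\mathrm{opt}$, which is determined by the past. By (2), $\mathbb E[u_t(h^*)\mid\text{past}]\ge\theta m_t$. Therefore
$$\mathbb E\big[e^{-[u_t(h^*)]}\mid\text{past}\big]\le e^{-\theta m_t+\theta^2B^2}.$$
It follows that $w_q(h^*)^{-1}\exp(\theta\sum_tm_t-q\theta^2B^2)$ has mean at most 1.

Apply Markov's inequality to this variable and to $W_q$, and use $w_q(h^*)\le W_q$. With probability at least $1-\delta$,
$$\frac1q\sum_tm_t\le2\theta B^2+\frac{\ln(4|\mathcal H|/\delta^2)}{\theta q}.$$
The left side is the error of the output minus $K\cdot\mathrm{opt}$. The right side is at most $\epsilon$ once $q\ge8B^2\epsilon^{-2}\ln(4|\mathcal H|/\delta^2)$. ∎

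**Detailed proof of Theorem 4.4.** On any fixed set of inputs, noise multiplies the difference between the losses of two thresholds at $v$ by $\rho_v$. Each half of the sample is used to estimate $O(n^3)$ probabilities; for the second half we condition on the first. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates are accurate within $\bar\rho\alpha/(2\sqrt n)$. Assume this holds.

Then $\tau_v^0$ mispredicts $y_v$ with probability at most $2\alpha$, so it disagrees with $h^*$ at $v$ with probability at most $3\alpha$. Thus the threshold of $h^*$ is a candidate.

Every candidate disagrees with $\tau_v^0$ with probability at most $5\alpha$. If $v$ is undecided, then its smallest or its largest candidate disagrees with $\tau_v^0$. So $v$ is undecided with probability at most $10\alpha$. Let $Y_0$ be the set of inputs with at most $\sqrt n$ undecided vertices. By Markov's inequality, $\Pr[x\notin Y_0]\le10\sqrt n\,\alpha$.

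At each vertex, the loss of the output $h$ on $Y_0$ exceeds that of $h^*$ by at most $\alpha/\sqrt n$. Summing over vertices gives
$$\mathbb E\big[\mathbb 1[x\in Y_0]\,\big(|h(x)\oplus y|-|h^*(x)\oplus y|\big)\big]\le\sqrt n\,\alpha.$$
When $y=h^*(x)$, the difference of distances is at least $\mathbb 1[h(x)\ne y]$. On $Y_0$ it is always at least $-\sqrt n$, because $h$ and $h^*$ differ only at undecided vertices. Hence
$$\Pr[x\in Y_0,\ y=h^*(x)\ne h(x)]\le2\sqrt n\,\alpha.$$
So $A(h)\le12\sqrt n\,\alpha$, and (1) completes the proof. ∎

### A.3 Proof of the lower bound

We need two distributions that look alike under noise, although one is almost entirely on a string that the other never produces. The construction matches moments, as do the population recovery lower bounds. Its interpolation nodes follow the dual polynomials of Špalek (2008) and Bun & Thaler (2013).

**Lemma A.1.** *Let $M\ge2$ and $m\ge\sigma^4$ be integers, and suppose $D=\lfloor(m\sigma^2/(11M^2))^{1/3}\rfloor\ge1$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ such that:*

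1. *$\mu_0(\mathbf 0)\ge1-7/M$ and $\mu_1(\mathbf 0)=0$;*
2. *every nonzero string has probability at most $1/M$ under each;*
3. *after independent flips at rate $\eta$, their total variation distance is at most $2^{-D-1}$.*

*Proof.* Put $W=MD^2$. Then $M\le W<(m\sigma^2)^{2/3}\le m$.

Take the $D+1$ nodes $1,M,4M,\dots,D^2M$. Lagrange interpolation gives $P(0)=\sum_wL_wP(w)$ for every polynomial $P$ of degree at most $D$. Here $w$ ranges over the nodes and $L_w=\prod_{w'\ne w}w'/(w'-w)$. We have $L_1>0$, $\sum_wL_w=1$, and
$$|L_{Mj^2}|=\frac1{Mj^2-1}\prod_{i\le D,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{Mj^2-1}\cdot\frac{2\,(D!)^2}{(D-j)!\,(D+j)!}\le\frac4{Mj^2}.$$
So the negative coefficients have total absolute value $t\le7/M$. Define the probability distributions
$$\nu_0=\frac{\delta_0+\sum_{L_w<0}|L_w|\,\delta_w}{1+t},\qquad \nu_1=\frac{\sum_{L_w>0}L_w\,\delta_w}{1+t},$$
where $\delta_w$ is the point mass at $w$. They have equal moments up to order $D$.

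Let $\mu_i$ draw $w\sim\nu_i$ and then a uniform string of weight $w$. Claim 1 is immediate. Claim 2 holds because $\binom mw\ge m\ge M$ for $1\le w\le W<m$.

For claim 3, let $\chi_v=(\hat y_v-\eta)/\sqrt{\eta(1-\eta)}$ and $\chi_U=\prod_{v\in U}\chi_v$. These functions are orthonormal under the noisy version of $\mathbf 0$. Relative to that law, the noisy version of a string $y$ has density $\prod_{v:y_v=1}(1+\chi_v/\sigma)$. So the noisy version of $\mu_i$ has density
$$\sum_j\sigma^{-j}\,\frac{\mathbb E_{\nu_i}\binom wj}{\binom mj}\sum_{|U|=j}\chi_U.$$
The terms with $j\le D$ are the same for $i=0$ and $i=1$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$(2\,\mathrm{TV})^2\le\sum_{j=D+1}^{W}\sigma^{-2j}\frac{\binom Wj^2}{\binom mj}\le\sum_{j>D}\Big(\frac{eW^2}{jm\sigma^2}\Big)^j\le\sum_{j>D}4^{-j}\le4^{-D}.$$
The second step uses $\binom Wj/\binom mj\le(W/m)^j$ and $\binom Wj\le(eW/j)^j$. The third uses $W^2/j\le M^2D^3\le m\sigma^2/11$. ∎

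**Detailed proof of Theorem 4.5.** Apply Lemma A.1 with $m=n-1$ and $M=\lceil56/\gamma\rceil$. For large enough $C$ we have $D\ge1$ and $D=\Omega((\gamma^2\sigma^2n)^{1/3})$. Also $\mu_0(\mathbf 0)\ge1-\gamma/8$, and every nonzero string has probability at most $\gamma/56$.

Pick a vertex $v_0$ that has a neighbor, and list its state first. Let $z_i=(i,\mathbf 0)$ for $i=0,1$. Let $h_0$ have every threshold equal to $\deg_v+1$. Let $h_1$ be the same, except that $\tau_{v_0}=1$. Then $h_i(\mathbf 0)=\mathbf 0$ and $h_i(\mathbf 1)=z_i$. Let $a_i$ be the probability that the learned predictor answers $z_i$ on input $\mathbf 1$.

In each case we give two instances with two properties. Their single-sample laws are within $2^{-D-1}$ in total variation, and no predictor meets the guarantee on both. A learner that succeeds on each with probability $2/3$ must then have $q\,2^{-D-1}\ge1/3$. So $q\ge(4/3)^D$, as claimed.

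*Cases (a) and (b).* In instance $i\in\{0,1\}$, let $x=y=\mathbf 0$ with probability $1-p$. Otherwise let $x=\mathbf 1$ and $y=(j,y')$, where $j$ is a fair bit, $y'\sim\mu_0$ if $j=i$, and $y'\sim\mu_1$ if $j\ne i$. Conditioning on $x$ and $j$ gives the bound on total variation.

In instance $i$, the system $h_i$ shows that $\mathrm{opt}\le p(1/2+\gamma/16)\le p$. The permitted error is therefore at most
$$(K-\gamma)\,p\,(1/2+\gamma/16)+p\gamma/8\le p\,(K/2-\gamma/4).$$
The actual error is at least $p(1-a_i/2-\gamma/56)$. So success forces $a_i>2-K$.

For $K=2$, a deterministic predictor cannot have both $a_0>0$ and $a_1>0$. For $K=3/2$, no predictor can have both $a_0>1/2$ and $a_1>1/2$.

*Case (c).* Let $x=\mathbf 1$ always, and give every vertex other than $v_0$ the rate $\eta$.

- In instance 0, $\eta_{v_0}=\eta$, and $y=(0,y')$ with $y'\sim\mu_0$.
- In instance 1, $\eta_{v_0}=0$. With probability $\eta$, $y=(1,y')$ with $y'\sim\mu_0$. Otherwise $y=(0,y')$ with $y'\sim\mu_1$.

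In both instances $\hat y_{v_0}=1$ with probability $\eta$. Conditioning on this bit gives the bound on total variation.

In instance 0 we have $\mathrm{opt}\le\gamma/8$, so the permitted error is at most $3\gamma/8$. The actual error is at least $a_1-\gamma/56$. Success forces $a_1\le22\gamma/56$.

In instance 1 we have $\mathrm{opt}\le1-\eta+\gamma/16$, so the permitted error is at most $1-\gamma/4$. The actual error is at least $1-a_1/2-\gamma/56$. Success forces $a_1\ge26\gamma/56$.

No predictor satisfies both conditions. ∎
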